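# The Limits of Unsupervised Federated Learning without Separation: A Quadratic Exponent for the Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds in federated learning usually add the rate for pooled data to the heterogeneity level $h$. Tian, Weng and Feng (2024) proved such a bound for mixtures with $R$ well-separated components and task-specific proportions. We determine how much of it survives without separation. When all tasks share their components, accuracy $\xi$ requires $\xi^{-(4R-2)}$ observations in total. Suppose instead that the components vary across tasks by $h=\xi^a$, for any fixed $a>1$, and that each task holds $\xi^{-4uR}$ observations, with $0<u<1$. We prove that the number of tasks required is
$$\xi^{-(2+o(1))(1-u)^2R^2},$$
where $o(1)$ vanishes as $R$ grows. Thus heterogeneity far below the target accuracy changes the exponent from linear to quadratic in $R$. The lower bound holds for every estimator, and a one-round algorithm matches it. The same analysis identifies the tolerable fraction of outlier tasks. The results cover Gaussian mixtures and mixtures of regressions in fixed dimension.

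## 1 Introduction

Federated learning rests on the expectation that nearly identical tasks are almost as useful as identical ones. For regular models this is a theorem: if the task parameters lie within distance $h$ of a common center, the error exceeds that of pooled data by $O(h)$ (Duan and Wang, 2023). Tian, Weng and Feng (2024) established a bound of this kind for mixture models through their algorithm FedGrEM. Their examples require the components to be far apart. A single mixture can be learned without that requirement, at a slower rate, so one may hope that the federated bound extends with the slower rate substituted. We show that it does not, and we find the exponent that replaces it.

We use the following notation. We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The point mass at $x$ is $\delta_x$, the Hausdorff distance is $d_H$, and $\mu_j(G)=\int y^j\,dG(y)$ is the $j$-th moment of a measure on $\mathbb R$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $R$, the dimension, the model and the fixed parameters of a construction. They never depend on $n,K,h,\epsilon$ or $\xi$.

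## 2 Federated Learning on Mixtures without Separation

### 2.1 Problem Setting

We adopt the model of Tian, Weng and Feng (2024). There are $K$ tasks with $n$ observations each. The tasks in an unknown set $S\subseteq[K]$ are independent, and task $k\in S$ samples i.i.d. from
$$\int P_\theta\,dG^{(k)}(\theta),\qquad G^{(k)}=\sum_{r=1}^Rw^{(k)}_r\delta_{\theta^{(k)}_r}.$$
The parameters lie in the unit ball of $\mathbb R^d$ and satisfy $\|\theta_r^{(k)}-\bar\theta_r\|_2\le h$ for some centers $\bar\theta_r$ in that ball. The proportions are arbitrary subject to $w_r^{(k)}\ge c_w/R$, where $c_w\in(0,1)$ is fixed. The remaining tasks number at most $\epsilon K$, with $\epsilon\le1/3$, and hold arbitrary data. Put
$$K_\epsilon=K\wedge\epsilon^{-2}.$$

Let $\Theta^{(k)}$ be the support of $G^{(k)}$. The minimax error $\mathcal R^*=\mathcal R^*(n,K,h,\epsilon)$ is the infimum of all $\xi$ for which some estimator satisfies
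$$\mathbb P\Big(\max_{k\in S}d_H(\widehat\Theta^{(k)},\Theta^{(k)})>\xi\Big)\le\frac14$$
on every instance. This loss stays meaningful when components collide. A lower bound for it also bounds $\max_{k,r}\|\widehat\theta^{(k)}_r-\theta_r^{(k)}\|_2$ under any labeling.

Apart from an iteration error, the guarantee for FedGrEM has the form
$$\mathcal R_\theta(nK)+\mathcal R_w(n)+\min\{h,\mathcal R(n)\}+\epsilon\,\mathcal R(n),\qquad\mathcal R=\mathcal R_\theta+\mathcal R_w. \tag{1}$$
Here $\mathcal R_\theta$ is the single-task rate, and $\mathcal R_w(n)$ is of order $n^{-1/2}$ up to logarithms. Without separation the single-task rate is $n^{-1/(4R-2)}$, so the natural extension of (1) is
$$(nK)^{-\frac1{4R-2}}+n^{-\frac12}+\min\{h,n^{-\frac1{4R-2}}\}+\epsilon\, n^{-\frac1{4R-2}}. \tag{2}$$
We address three questions.

1. Can any estimator attain (2)?
2. How many tasks does accuracy $\xi$ require when $h$ is much smaller than $\xi$?
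3. How small must $h$ be before it can be ignored?

### 2.2 Related Works

**Federated and multi-task learning.** Marfoq et al. (2021) studied shared components with task-specific proportions. Additive bounds such as (1) appear in Duan and Wang (2023) and, for separated Gaussian mixtures, in Tian, Weng, Xia and Feng (2022). Tian, Li and Avella Medina (2026) obtained nearly optimal rates under heterogeneity and contamination, assuming local strong convexity. None of these rate results covers colliding components.

**Mixtures without separation.** The exponent $4R-2$ is due to Heinrich and Kahn (2018). Wu and Yang (2020) attained it by a method of moments, and Doss et al. (2023) treated high dimensions. Nguyen et al. (2026) gave separation-dependent rates. These works concern one mixing distribution. Wei and Nguyen (2022) studied grouped observations with finitely many group types, whereas here every task has its own mixing distribution.

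**Techniques.** Lower bounds from moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999). The closest precursor of our cancellation step is Aragam and Tai (2023), who used signed combinations of Gaussians centered in one interval to imitate a Gaussian centered elsewhere. Musco, Musco and Sidford (2018) showed that polynomial approximation becomes much harder when points at many scales are thickened to short intervals. Lemma A.3 adapts the multiplicity Schwartz–Zippel argument of Dvir et al. (2013). Lemma A.5 uses the classical linear fractional transformations of Stieltjes transforms (Akhiezer, 1965). Moment determinants for mixtures were developed by Lindsay (1989), and our contamination argument is that of Chen, Gao and Ren (2018).

### 2.3 A Federated Determinant Test: FedDet

Our estimator tests whether each point of a grid is close to a component. It needs no initialization or label alignment.

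Fix a finite set $\mathcal V$ of unit vectors with the following property:
$$\text{for any }y_1,\dots,y_R\in\mathbb R^d,\text{ some }v\in\mathcal V\text{ has }|v^\top y_r|\ge c\|y_r\|_2\text{ for all }r. \tag{3}$$
A $c$-net of the sphere works for small $c$, since a uniformly random direction satisfies these inequalities with $2c$ with positive probability.

For a point $x$, a direction $v$ and a task $k$, put $y=v^\top(\theta-x)/\xi$ with $\theta\sim G^{(k)}$. Define
$$A_0=\big(\mathbb E\,y^{i+j}\big)_{i,j\in[R]},\qquad A_1=A_0+\big(\mathbb E\,y^{i+j-2}\big)_{i,j\in[R]}.$$
Their entries are linear in the moments of $v^\top\theta$. Sample averages of the statistics in Assumption 3.2 therefore estimate them without bias.

> **Algorithm 1 (FedDet).**
>
> **Input:** a resolution $\xi$ and a $\xi/2$-net $\mathcal X$ of the unit ball, of size $O(\xi^{-d})$. Set $\Lambda=\mathrm{diag}(\xi^{-1},\dots,\xi^{-R})$ and $\eta=n^{-1/2}\log^{2R+1}(1/\xi)$. Let $c_0$ be the constant of Lemma B.1.
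>
> **Local update:** Each task forms blocks $0,\dots,R$ of $\lfloor n/(R+1)\rfloor$ observations. For every $(x,v)\in\mathcal X\times\mathcal V$, it estimates $A_1$ from block $0$, giving $\widetilde A_1$. It also forms $\widehat A_0,\widehat A_1$ by estimating column $j$ from block $j$. It sends
> $$U_k(x,v)=\mathrm{clip}_{[-2,2]}\left(\frac{(1-2c_0)\det(I+\widehat A_1)-\det(I+\widehat A_0)}{1\vee\det(I+\widetilde A_1+2\eta\Lambda^2)}\right).$$
>
> **Central update:** Return $\widehat\Theta=\{x\in\mathcal X:\sum_kU_k(x,v)>0\text{ for all }v\in\mathcal V\}$ to every task.

### 2.4 Our Contributions

First, we determine the exponent of the required number of tasks to first order in $R$. It is quadratic in $R$, and it also governs the tolerable fraction of outliers.

Second, the quadratic exponent persists for $h=\xi^a$ whenever $a=o(R/\log^3R)$, while the usual exponent returns for $a>2R-1$. This locates the value of $a$ at which heterogeneity becomes harmless, up to logarithmic factors in $R$.

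Third, we determine the best additive bound when $K$ is polynomial in $n$. For large $R$, its exponent barely improves on single-task learning. An explicit example also rules out (2) for every $R\ge4$.

## 3 Theory

We state the results for a general family $\{P_\theta\}$ and then verify the assumptions in two examples. The appendix contains the remaining proofs.

### 3.1 Generic Analysis

**Assumption 3.1 (Analytic densities).** For real $\theta$, the density $p_\theta(x)$ of $P_{\theta e_1}$ is positive, and it extends to an entire function of $\theta$. There are $r_0\in(0,1]$ and $M\ge1$ such that $\int|p_z|^2/p_\theta\le M^2$ for all complex $|z|=r_0$ and real $|\theta|\le r_0$.

**Assumption 3.2 (Estimable moments).** For every unit vector $v$ and $j\le2R$, there is a statistic $T_{j,v}$ with $\mathbb E_\theta T_{j,v}=(v^\top\theta)^j$ and $(\mathbb E_\theta|T_{j,v}|^p)^{1/p}\le Cp^{2R}$, for all $p\ge2$ and $\|\theta\|_2\le1$.

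**Remark 3.3.** Both assumptions are in force below. Lower bounds use only the first and upper bounds only the second. Known single-task arguments, recalled in Appendix E, give the benchmark
$$(nK)^{-\frac1{4R-2}}\lesssim\mathcal R^*(n,K,h,0)\lesssim\big((nK)^{-1/2}+h\big)^{\frac1{2R-1}}. \tag{4}$$

**Theorem 3.4 (Main lower bound).** Let $N\ge3$ and $t\le R$ be positive integers such that
$$m=t-(N+2)\big\lceil4\sqrt{2^Nt}\,\big\rceil\ge1.$$
Put $\zeta=(N+2)2^{-N}$ and
$$\phi=\min\Big\{n^{-\frac1{4(R-t)+2}},\ K_\epsilon^{-\frac1{2m^2}}\Big\}.$$
Then, for all $n,K,h,\epsilon$,
$$\mathcal R^*\gtrsim\phi\,\big(1\wedge h/\phi\big)^{\zeta}. \tag{5}$$

The dependence on $h$ in (5) is sublinear, which has a useful consequence:
$$\text{if (5) holds with }\zeta<1\text{ and }\mathcal R^*\lesssim\psi(n,K,\epsilon)+h\text{ for all }h,\text{ then }\psi\gtrsim\phi. \tag{6}$$
To see this, take $h=c\phi$ with $c$ sufficiently small.

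**Theorem 3.5 (Upper bound).** There are constants $\xi_0,C>0$ with the following property. Suppose $n\ge R+1$, $2h\le\xi\le\xi_0$ and
$$K_\epsilon\ge\log^2(1/\xi)\prod_{i=1}^R\big(1+3\eta\,\xi^{-2i}\big)^2. \tag{7}$$
Then, with probability at least $1-\xi$, FedDet satisfies $\max_{k\in S}d_H(\widehat\Theta,\Theta^{(k)})\le C\xi$.

The two theorems match in the following sense.

**Corollary 3.6 (The quadratic exponent).** Fix $u\in[0,1)$, $\gamma\in(0,1)$ and a sequence $a=a_R>1$ with $a=o(R/\log^3R)$. Let
$$n=\lceil\xi^{-4uR}\rceil\vee(R+1),\qquad h=\xi^a.$$
For every sufficiently large $R$, and then for every sufficiently small $\xi$:

1. if $K_\epsilon\le\xi^{-(2-\gamma)(1-u)^2R^2}$, then $\mathcal R^*>\xi$;
2. if $K_\epsilon\ge\xi^{-(2+\gamma)(1-u)^2R^2}$, then $\mathcal R^*\le\xi$.

For comparison, if $\epsilon=0$ and either $h=0$ or $a>2R-1$, then (4) shows that $K\asymp\xi^{-(4(1-u)R-2)}$ is necessary and sufficient. The corollary also shows that the largest tolerable outlier fraction is $\xi^{-(1+o(1))(1-u)^2R^2}$, however many tasks are available.

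To see how badly (2) can fail, take $u=1/2$, $a=R/\log^4R$, $K\asymp\xi^{-R^2/4}$ and $\epsilon=0$. For large $R$, expression (2) is of order $\xi^{R/\log^4R}$, while the minimax error exceeds $\xi$.

**Corollary 3.7 (The best additive bound).** Fix $\gamma>0$, and let $K=\lceil n^\gamma\rceil$ and $\epsilon=0$. Let $\alpha_R$ be the supremum of all $\alpha$ such that $\mathcal R^*\lesssim n^{-\alpha}+h$ uniformly in $n$ and $h$. As $R\to\infty$,
$$\frac1{\alpha_R}=4R-(4+o(1))\sqrt{2\gamma R}.$$

The corresponding value is $4R-2$ for one task and $(4R-2)/(1+\gamma)$ for tasks with identical components.

Theorem 3.4 is designed for large $R$. The next result covers small $R$ and small $n$.

**Proposition 3.8.** Bound (5) also holds in the following cases.

1. $R\ge3$, $\zeta=2/3$ and $\phi=\min\{(nK_\epsilon)^{-1/(4R)},(n^2K_\epsilon)^{-1/(8R-12)}\}$.
2. $R\ge2$, $n\le R$, $\zeta<1$ is a constant depending on $R$, and $\phi=n^{-1/2}K_\epsilon^{-1/(2L)}$, where $L=2^{\lfloor(R-2)/(n+1)\rfloor}$.

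By (6), the first case rules out (2) for every $R\ge4$, already at $K=n^2$ and $\epsilon=0$. In the second case, $L$ grows faster than any polynomial in $R$ when $n=o(R/\log R)$. The condition $n\ge R+1$ in Theorem 3.5 is therefore necessary up to a logarithmic factor.

### 3.2 Proof Sketch of Theorem 3.4

We draw the tasks independently from one of two priors. Observations within a task reveal products of its moments, so the priors must agree on polynomials in the moments. We give $\mu_j$ degree $j$.

We start with two tight clusters whose moments agree below degree $L$. We then add $m$ components much farther away and let their positions fluctuate by $h$ across tasks. A small change in the law of these fluctuations cancels the discrepancy between the clusters. An algebraic estimate shows that, once $L>2m$, every polynomial of degree below $(m+1)^2$ can be matched. Applying this step at several scales makes $L$ large using few components, which leaves most of the $t$ components for the last application.

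Finally, we attach $s=R-t$ outer components and a few auxiliary ones, so that the first $2s$ moments are identical in every task. This keeps the priors hard to distinguish when $n$ is large.

### 3.3 Example 1: Gaussian Mixture Models

**Proposition 3.9.** The family $P_\theta=N(\theta,I_d)$ satisfies Assumptions 3.1 and 3.2.

*Proof.* Direct integration gives $\int|p_z|^2/p_\theta=e^{|z-\theta|^2}$. For Assumption 3.2, take $T_{j,v}(x)=H_j(v^\top x)$, where $H_j$ is the monic Hermite polynomial for the standard normal law. The $L^p$ bound follows from Gaussian moment bounds. ∎

### 3.4 Example 2: Mixtures of Regressions

**Proposition 3.10.** Let $P_\theta$ be the law of $(x,y)$, where $x\sim N(0,I_d)$ and $y\mid x\sim N(x^\top\theta,1)$. This family satisfies Assumptions 3.1 and 3.2.

*Proof.* With $r_0=1/4$, we have $\int|p_z|^2/p_\theta=\mathbb E\,e^{|z-\theta|^2x_1^2}\le\sqrt2$. Take $T_{j,v}=H_j(y)H_j(v^\top x)/j!$. Since $\mathbb E[H_j(y)\mid x]=(x^\top\theta)^j$, Gaussian integration by parts gives $\mathbb E_\theta T_{j,v}=(v^\top\theta)^j$. The statistic is a polynomial of degree at most $4R$ in Gaussian variables of bounded variance, which gives the $L^p$ bound. ∎

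## 4 Discussions

The separation condition of Tian, Weng and Feng (2024) does more than make EM converge. Without it, no algorithm attains the analogue of their bound. This remains so when all proportions are arbitrarily close to $1/R$, since $c_w<1$ is arbitrary.

Our exponent is sharp to first order in $R$, and its exact value for each $R$ remains open. The constants in Theorem 3.4 are not optimized, and its hypothesis requires $R$ in the thousands. We also keep $d$ fixed, and the grid used by FedDet is exponential in $d$. Finally, the construction uses task-specific proportions. We do not know whether the quadratic exponent persists when the proportions must be shared.

# Appendix

## A Proof of Theorem 3.4

All parameters in this section lie on the first coordinate axis, which we identify with $\mathbb R$. A *moment polynomial* is a polynomial in $\mu_1,\mu_2,\dots$. The *degree* of the monomial $\mu_{j_1}\cdots\mu_{j_q}$ is $j_1+\dots+j_q$.

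### (I) Part 1: Reduction to two priors

A *hard family* with exponent $\zeta$ and orders $e_q\ge q$ provides, for every sufficiently small $\tau>0$, two priors $\Pi_0,\Pi_1$ on $R$-atomic probability measures on $[-1,1]$ such that:

- all weights are at least $c_w/R$, and under each prior every atom stays within $\tau$ of its own fixed center;
- the support of any draw from $\Pi_0$ is at Hausdorff distance at least $c\tau^\zeta$ from that of any draw from $\Pi_1$;
- for every draw $G_*$ from $\Pi_0$, the product $\prod_{i=1}^q(\mu_{j_i}(G)-\mu_{j_i}(G_*))$ has the same mean under both priors whenever $q\le n$, $j_i\ge1$ and $\sum_i j_i<e_q$.

**Lemma A.1.** If a hard family exists and $\phi\in(0,1]$ satisfies $K_\epsilon n^q\phi^{2e_q}\le1$ for all $q\in[n]$, then (5) holds.

*Proof.* Multiply all atoms by $\rho=c_1r_0\phi/2$, where $c_1$ is a small constant. Take $\tau=\tau_0\wedge h/\rho$ for a small constant $\tau_0$. The heterogeneity is then at most $h$, and the supports under the two priors are at distance at least $c\rho\tau^\zeta$. This distance has the order claimed in (5).

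Write $p_G=\int p_\theta\,dG(\theta)$. Let $Q_i=\int p_G^{\otimes n}\,d\Pi_i(G)$ be the density of the data of one task. Expand $p_z=\sum_jg_jz^j$. Cauchy's formula and Minkowski's inequality give $\int g_j^2/p_\theta\le M^2r_0^{-2j}$. By convexity, the same bound holds with $p_{G_*}$ in the denominator.

The function
$$f_G=\frac{p_G}{p_{G_*}}-1=\sum_{j\ge1}\big(\mu_j(G)-\mu_j(G_*)\big)\frac{g_j}{p_{G_*}}$$
has mean zero under $p_{G_*}$, and $|\mu_j(G)-\mu_j(G_*)|\le2\rho^j$. The matching property gives, in $L^2(p_{G_*}^{\otimes q})$,
$$\Big\|\int f_G^{\otimes q}\,d(\Pi_1-\Pi_0)\Big\|\le2(2M)^q\sum_{\substack{j_1,\dots,j_q\ge1\\ \sum j_i\ge e_q}}(\rho/r_0)^{\sum j_i}\le2(2M)^q(c_1\phi)^{e_q}.$$
In the expansion of $\prod_{i\le n}(1+f_G(x_i))$, terms indexed by different subsets of $[n]$ are orthogonal. By Jensen's inequality,
$$\chi^2(Q_1\|Q_0)\le\mathbb E_{G_*\sim\Pi_0}\int\frac{(Q_1-Q_0)^2}{p_{G_*}^{\otimes n}}\le4\sum_{q=1}^n\binom nq(2M)^{2q}(c_1\phi)^{2e_q}\le\frac4{K_\epsilon}\sum_{q\ge1}(2Mc_1)^{2q}.$$
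Choose $c_1$ so that this is at most $1/(100K_\epsilon)$.

If $K\le\epsilon^{-2}$, then $Q_0^{\otimes K}$ and $Q_1^{\otimes K}$ are within total variation distance $1/10$. Otherwise, $v=\mathrm{TV}(Q_0,Q_1)\le\epsilon/10$. The density $(Q_0\vee Q_1)/(1+v)$ is then obtained from either $Q_i$ by contaminating the task with probability $v/(1+v)$. Contaminating all tasks independently in this way makes the two experiments identical. By Markov's inequality, the number of outliers exceeds $\epsilon K$ with probability at most $1/10$.

In either case, the two error probabilities of any test sum to at least $9/10$. Suppose an estimator has error below $c\rho\tau^\zeta/2$ with probability at least $3/4$ on every instance. A majority vote over its $K$ estimates gives a test whose errors sum to at most $2(1/4+1/10)$, a contradiction. ∎

### (II) Part 2: The initial cluster

We first work in units where the heterogeneity is $1$. Call $(t,L,\beta)$, with $\beta\ge1$, *attainable* if the following holds. For every $\omega>0$ there is $C\ge1$ such that, for every $\lambda\ge8$, there are priors $\Pi_0,\Pi_1$ and centers $a^0,a^1\in\mathbb R^t$ satisfying:

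**(a)** Under $\Pi_i$, $G=\sum_{r\le t}w_r\delta_{\theta_r}$ is a probability measure with $|w_r-1/t|\le\omega$ and $|\theta_r-a_r^i|\le1$. All atoms and centers lie in $[-\rho,\rho]$, where $\rho=C\lambda^\beta$.

**(b)** The entries of each $a^i$ are at least $\lambda$ apart, and the two sets of centers are at Hausdorff distance at least $\lambda$.

**(c)** Every moment polynomial of degree less than $L$ has the same mean under both priors.

**Lemma A.2.** For $t\ge2$, the triple $(t,2t-1,1)$ is attainable.

*Proof.* This is the classical two-point construction. The map $(w,\theta)\mapsto(\mu_0,\dots,\mu_{2t-1})$ has a nonsingular Jacobian at the uniform measure on $[t]$, by the confluent Vandermonde determinant. Hence some arbitrarily close measure has the same $\mu_0,\dots,\mu_{2t-2}$ and a different $\mu_{2t-1}$. Its support differs from $[t]$, since otherwise $\mu_0,\dots,\mu_{t-1}$ would force equal weights. Dilate both measures by $C\lambda$ and take the priors to be point masses. ∎

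### (III) Part 3: Amplification

For integers $m\ge1$ and $\ell\ge0$, define
$$L(m,\ell)=\min_{1\le q\le m+1}\big\{q^2+(\ell+1)(m+1-q)\big\}.$$
The expression in braces equals $(m+1)^2+(m+1-q)(\ell-m-q)$. It is also at least $(\ell+1)(m+1)-(\ell+1)^2/4$. Therefore
$$L(m,\ell)=(m+1)^2\ \text{ if }\ell\ge2m,\qquad L(m,\ell)\ge\tfrac12(\ell+1)(m+1)\ \text{ if }\ell<2m. \tag{8}$$

For a moment polynomial $F$, write $F_q(w,\theta)=F\big(\sum_{r\le q}w_r\delta_{\theta_r}\big)$, where $w,\theta\in\mathbb R^q$ are unrestricted.

**Lemma A.3.** Let $F\ne0$ be a moment polynomial. Suppose that, for every $w\in\mathbb R^m$, all derivatives of $F_m(w,\cdot)$ of orders $0,\dots,\ell$ vanish at $\theta^0=(1,\dots,m)$. Then $\deg F\ge L(m,\ell)$.

*Proof.* Any finite list of values $\mu_1,\mu_2,\dots$ is realized by a finitely supported signed measure. So there is a least $q$ with $F_q\not\equiv0$. Taking $w=0$ in the hypothesis shows that $q\ge1$. Fix $w$ with positive entries such that $F_q(w,\cdot)\not\equiv0$. This polynomial has degree at most $\deg F$ in $\theta$.

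By minimality of $q$, it vanishes on the hyperplanes $\theta_r=0$ and $\theta_r=\theta_{r'}$. On the latter, every moment has zero derivative in the direction $w_{r'}e_r-w_re_{r'}$, which is transverse to the hyperplane. The vanishing there is thus of order at least two, and
$$F_q(w,\theta)=H(\theta)\prod_r\theta_r\prod_{r<r'}(\theta_r-\theta_{r'})^2,\qquad H\ne0.$$
It follows that $\deg F\ge q^2+\deg H$, which proves the lemma if $q\ge m+1$.

Suppose $q\le m$. In the hypothesis, place the weights $w_1,\dots,w_q$ at any $q$ distinct indices and set the others to zero. The displayed product is nonzero at the corresponding point. Hence $H$ vanishes to order at least $\ell+1$ at every tuple in $[m]^q$ with distinct entries.

It remains to show that a nonzero polynomial $H$ in $q\le m$ variables has order at most $\deg H/(m-q+1)$ at some such tuple. For $q=1$ this follows by counting roots. For $q>1$, write $H=\sum_{i\le e}H_i(\theta_1,\dots,\theta_{q-1})\theta_q^i$ with $H_e\ne0$. By induction, there are a tuple $y\in[m]^{q-1}$ with distinct entries and a multi-index $\alpha$ such that
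$$\partial^\alpha H_e(y)\ne0,\qquad|\alpha|\le\frac{\deg H-e}{m-q+2}.$$
The univariate polynomial $\partial^\alpha H(y,\cdot)$ has degree $e$. It has order at most $e/(m-q+1)$ at one of the $m-q+1$ unused points. Adding the two orders proves the claim. Thus $\deg H\ge(\ell+1)(m-q+1)$. ∎

**Lemma A.4.** If $(t,L,\beta)$ is attainable, $m\ge1$ and $0\le\ell<L$, then
$$\Big(t+m,\ L(m,\ell),\ \frac{\beta}{1-\ell/L}\Big)$$
is attainable.

*Proof.* Take priors for $(t,L,\beta)$ with a small tolerance $\omega'$. Multiply their atoms by
$$\tau=c'\rho^{-L/(L-\ell)},$$
where $c'$ is a small constant. They now lie in $[-\sigma,\sigma]$, where $\sigma=\tau\rho$ satisfies $\sigma\le c'$ and $\sigma^L\le c'\tau^\ell$.

Let $\mathcal U$ be the uniform law of $(w,y)\in\mathbb R^{2m}$ on the box $|w_j-1/(t+m)|\le\omega'$, $|y_j|\le1$. Define
$$T(G,w,y)=\Big(1-\sum_{j=1}^mw_j\Big)G+\sum_{j=1}^mw_j\delta_{j+\tau y_j}.$$
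For small $\omega'$, this is a probability measure whose weights are within $\omega$ of $1/(t+m)$.

Let $\Phi$ be the vector of all moment monomials of degree less than $L(m,\ell)$, including the constant $1$. Put $V_i(w,y)=\mathbb E_{G\sim\Pi_i}\Phi(T(G,w,y))$. Each coordinate of $\Phi(T)$ is a moment polynomial of $G$ with bounded coefficients. Its terms of degree below $L$ have matching means, and the others are $O(\sigma^L)$. Consequently, on the box,
$$\|V_0-V_1\|_2\le C\sigma^L\le Cc'\tau^\ell. \tag{9}$$

Next let $z$ be a unit vector. Expand $z^\top\Phi(\sum_jw_j\delta_{\theta_j})$ in powers of $w$ and $\theta-\theta^0$. By Lemma A.3, some coefficient of order at most $\ell$ in $\theta-\theta^0$ is nonzero. By compactness, the largest absolute value of such a coefficient is bounded below uniformly in $z$.

Adding $(1-\sum_jw_j)G$ to the measure and averaging over $\Pi_1$ changes each coefficient by $O(\sigma)$. For small $c'$, the polynomial $z^\top V_1(w,y)$ therefore has a coefficient of size at least $c\tau^\ell$. All norms on polynomials of bounded degree are equivalent, so
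$$\mathbb E_{\mathcal U}|z^\top V_1|\ge c\tau^\ell, \tag{10}$$
where $c$ does not depend on $z$, $\lambda$ or $c'$.

The left side of (10) is the support function of the convex set $\{\mathbb E_{\mathcal U}[fV_1]:|f|\le1\}$. This set therefore contains the open ball of radius $c\tau^\ell$. By (9), for small $c'$ there is a function $f$ with $|f|\le1$ and
$$\mathbb E_{\mathcal U}[(1+f)V_1]=\mathbb E_{\mathcal U}V_0.$$
The constant coordinate gives $\mathbb E_{\mathcal U}f=0$, so $(1+f)\mathcal U$ is a probability measure. The laws of $T$ under $\Pi_0\otimes\mathcal U$ and $\Pi_1\otimes(1+f)\mathcal U$ satisfy (c) with $L(m,\ell)$ in place of $L$.

Finally, divide all atoms by $\tau$. The radius is at most $(m+1)/\tau\lesssim\lambda^{\beta L/(L-\ell)}$, which gives (a). The new centers $j/\tau$ are at least $(1-\sigma)/\tau\ge\rho\ge\lambda$ from all other centers, which preserves (b). ∎

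### (IV) Part 4: Fixing the low moments

**Lemma A.5.** Let $(t,L,\beta)$ be attainable, and let $R=t+J+s$ with $J\ge2$ and $s\ge0$. Put $\nu=2s+J$. There is a hard family with
$$\zeta=1-\frac{1-1/J}{\beta},\qquad e_q=q\nu+L.$$

*Proof.* Take priors for $(t,L,\beta)$. For a small constant $\kappa$, define $\sigma$ and $\tau$ by
$$\sigma^{J-1}=\kappa^2/\rho,\qquad\tau=\kappa\sigma/\rho.$$
Then $\sigma^J=\kappa\tau$, and $\sigma\to0$ uniformly in $\lambda$ as $\kappa\to0$. Multiply all atoms by $\tau$, so that each draw $G=\sum_rw_r\delta_{\theta_r}$ lies in $[-\kappa\sigma,\kappa\sigma]$. In the estimates below, constants do not depend on $\kappa$.

Set
$$P(z)=\prod_{j=1}^s(z-j),\qquad Q(z)=\prod_{i=1}^J(z-i\sigma).$$
Let $B$ be the polynomial of degree less than $s$ with $B(j)=R/(Q(j)P'(j))$ for $j\in[s]$, and let $B=0$ if $s=0$. Its coefficients are bounded. Define
$$Y(z)=\frac tR\,Q(0)P(0)^2\int\frac{dG(y)}{z-y},\qquad\Delta(z)=\frac{Y}{QP\,(P-BY)}.$$
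We will construct the new measure from the poles and residues of $\Delta$.

*Poles.* We have $|Y(z)|\le C\sigma^J/\mathrm{dist}(z,\mathrm{supp}\,G)$. Consider the disjoint discs of radius $\tau$ around $\theta_1,\dots,\theta_t$ and $1,\dots,s$. On the circle around $\theta_r$, $|Y|\le C\kappa$ and $|P|\ge c$. On the circle around $j$, $|Y|\le C\kappa\tau$ and $|P|\ge c\tau$. Thus $|BY|\le C\kappa|P|$ on every circle.

The polynomial $(P-BY)\prod_r(z-\theta_r)$ has degree $s+t$. By Rouché's theorem it has exactly one root in each disc, and that root is real by conjugate symmetry. None of these roots equals $j\in[s]$, because $B(j)Y(j)\ne0$. None equals $i\sigma$, which lies outside the discs. So $\Delta$ has only simple real poles, located at these roots, the points $j$ and the points $i\sigma$. Since $\Delta$ vanishes at infinity, there is a signed measure $D_G$ with
$$\Delta(z)=\int\frac{dD_G(y)}{z-y}.$$

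*Residues.* There are three cases.

- The residue at $j$ is $-1/(Q(j)P'(j)B(j))=-1/R$. On the surrounding circle, $|\Delta|\le C\kappa/\tau$. The other pole in that disc therefore has residue $1/R+O(\kappa)$.
- On the circle around $\theta_r$, we have $QP(P-BY)=Q(0)P(0)^2(1+O(\kappa))$. Integrating over the circle gives the residue $tw_r/R+O(\kappa)$.
- At $i\sigma$, the integral defining $Y$ equals $(1+O(\kappa))/(i\sigma)$, and $|Y|\le C\sigma^{J-1}$. The residue is $b_i+O(\kappa+\sigma)$, where
$$b_i=\frac tR\cdot\frac{Q(0)}{i\sigma\,Q'(i\sigma)}.$$

The numbers $b_i$ depend on neither $\sigma$ nor $G$. Summing the residues of $Q(0)/(zQ(z))$ gives $\sum_ib_i=-t/R$. Define
$$T(G)=D_G+\frac1R\sum_{j=1}^s\delta_j+\sum_{i=1}^J\Big(\frac1R-b_i\Big)\delta_{i\sigma}.$$
The masses at the points $j$ cancel, leaving $R$ atoms of weight $1/R+O(\omega+\kappa+\sigma)$. Since $\Delta(z)=O(z^{-2})$, the measure $D_G$ has mass zero and $T(G)$ has mass one. Fix $\omega$ and $\kappa$ so small that all weights are at least $c_w/R$.

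*Moments.* Near infinity,
$$\sum_{j\ge0}\frac{\mu_j(D_G)}{z^{j+1}}=\Delta(z)=\sum_{i\ge1}Y^i\,\frac{B^{i-1}}{QP^{i+1}}.$$
The last fraction does not depend on $G$ and is $O(z^{-\nu})$. In $Y^i$, a moment monomial of $G$ of degree $e$ multiplies $z^{-e-i}$. It can contribute to $\mu_j(D_G)$ only if $j+1\ge e+i+\nu$, which forces $e\le j-\nu$.

Hence $\mu_j(T(G))$ is constant for $j\le\nu$. For $j>\nu$, it is a moment polynomial of $G$ of degree at most $j-\nu$. Consider a product of $q$ moment differences with $\sum_i j_i<q\nu+L$. Either it vanishes identically, or it is a moment polynomial of $G$ of degree less than $L$. Property (c) gives the claimed orders.

*Separation.* Each atom of $T(G)$ lies within $2\tau$ of its center, which is one of $\tau a_r^0$ or $\tau a_r^1$, $i\sigma$, or $j$. The added centers are at least $(1-\kappa)\sigma\ge\lambda\tau$ from the old ones. The supports under the two priors are therefore at Hausdorff distance at least $(\lambda-4)\tau\ge\lambda\tau/2$.

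Finally, $\tau$ is a constant multiple of $\lambda^{-\beta J/(J-1)}$. It takes all small values as $\lambda$ varies, and $\lambda\tau\asymp\tau^\zeta$. Dividing all atoms by $s+2$ gives the hard family. ∎

### (V) Part 5: Combining the steps

Let $t,m,N$ be as in Theorem 3.4. Put $p=2^N$ and $b=\lceil4\sqrt{pt}\rceil$. Since $m\ge1$, we have $t>b$, which implies $b\ge4p$.

Start with $(b,2b-1,1)$ from Lemma A.2. Apply Lemma A.4 a total of $N$ times, each time adding $b$ atoms with $\ell=\lfloor L/p\rfloor$. By (8), each step replaces $L$ by at least $\min\{b^2,Lb/(2p)\}$. The first step gives $L\ge b^2/(2p)$, and each later step doubles this lower bound. After $N$ steps, $L\ge b^2/4\ge4pt$.

Apply Lemma A.4 once more, adding $m$ atoms with $\ell=2m\le L/p$. We obtain an attainable triple
$$\big(t-b,\ (m+1)^2,\ \beta\big),\qquad1/\beta\ge(1-1/p)^{N+1}.$$
Now use Lemma A.5 with $J=b$ and $s=R-t$. The resulting hard family has exponent at most $1-(1-1/p)^{N+2}\le(N+2)/p$. Its orders satisfy
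$$e_q\ge q\big(2(R-t)+1\big)+m^2.$$
The value of $\phi$ in the theorem gives $K_\epsilon n^q\phi^{2e_q}\le1$ for every $q$. Lemma A.1 completes the proof. ∎

## B Proof of Theorem 3.5

### (I) Part 1: The population test

Fix $x$, $v$ and $k\in S$. Put $y_r=v^\top(\theta_r^{(k)}-x)/\xi$ and $Z_i=\det(I+A_i)$.

**Lemma B.1.** There are $c_0\in(0,1/3)$ and $C_0>0$, depending only on $R$ and $c_w$, such that $\Psi=(1-2c_0)Z_1-Z_0$ satisfies
$$\Psi\ge c_0Z_1\ \text{ if }\min_r|y_r|\le1,\qquad\Psi\le-c_0Z_1\ \text{ if }\min_r|y_r|\ge C_0.$$

*Proof.* Identify a polynomial $f$ of degree less than $R$ with its coefficient vector. Then $f^\top A_0f=\mathbb E[y^2f(y)^2]$ and $f^\top(A_1-A_0)f=\mathbb E f(y)^2$.

In the first case, take $f(y)=\prod_{r:|y_r|>2}(1-y/y_r)$, which has degree less than $R$. It satisfies
$$\|f\|_2^2\le(9/4)^R,\qquad\mathbb Ef(y)^2\ge4^{-R}c_w/R,\qquad\mathbb E[y^2f(y)^2]\le4\,\mathbb Ef(y)^2.$$
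Hence $f^\top(A_1-A_0)f\ge c_2\,f^\top(I+A_0)f$, where $c_2=(4+9^RR/c_w)^{-1}$. Since $A_1\succeq A_0$, this gives $Z_1\ge(1+c_2)Z_0$. Define $c_0$ by $1-3c_0=1/(1+c_2)$.

In the second case, $A_1\preceq(1+C_0^{-2})A_0$, so $Z_1\le(1+C_0^{-2})^RZ_0$. For large $C_0$, we obtain $Z_0\ge(1-c_0)Z_1$. ∎

### (II) Part 2: The mean of one message

Put $\Gamma=\det(I+3\eta\Lambda^2)$. Condition (7) says that $K_\epsilon\ge\Gamma^2\log^2(1/\xi)$. For small $\xi$, we also have $\Gamma\le\xi^{-R(R+2)}$.

The error in each of $\widehat A_0,\widehat A_1,\widetilde A_1$ has the form $\Lambda E\Lambda$. By Assumption 3.2 and the Marcinkiewicz–Zygmund inequality, the entries of $E$ have $L^p$ norm at most $Cp^{2R+1/2}/\sqrt n$. Let $\mathcal E$ be the event that all three matrices $E$ have operator norm at most $\eta$. Markov's inequality with $p=5R(R+2)\log(1/\xi)$ gives, for small $\xi$,
$$\mathbb P(\mathcal E^c)\le3\xi^{5R(R+2)}.$$

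Let $\widehat\Psi$ and $\widehat D$ be the numerator and denominator in Algorithm 1. Put $W=I+A_1+\eta\Lambda^2$. The matrix $\widetilde A_1$ is symmetric, so on $\mathcal E$,
$$\det W\le\widehat D\le\det(I+A_1+3\eta\Lambda^2)\le Z_1\Gamma.$$
The last step uses $\det(I+A+B)\le\det(I+A)\det(I+B)$ for positive semidefinite $A,B$.

On $\mathcal E$, the Cauchy–Schwarz inequality also gives, for all vectors $f,g$,
$$|f^\top(I+\widehat A_i)g|\le|f^\top(I+A_i)g|+\eta\|\Lambda f\|_2\|\Lambda g\|_2\le\sqrt{f^\top Wf}\sqrt{g^\top Wg}.$$
Thus $|\det(I+\widehat A_i)|\le\det W$, and no clipping occurs on $\mathcal E$.

The columns of each $\widehat A_i$ are independent and unbiased. Hence $\mathbb E\widehat\Psi=\Psi$ and $(\mathbb E\widehat\Psi^2)^{1/2}\le C\xi^{-R(R+1)}$. Moreover, $\widehat D\ge1$ is independent of $\widehat\Psi$. For small $\xi$, it follows that
$$\big|\mathbb EU_k-\Psi\,\mathbb E[1/\widehat D]\big|\le C\xi^{-R(R+1)}\mathbb P(\mathcal E^c)^{1/2}\le\frac{c_0}{4\Gamma},\qquad\mathbb E[1/\widehat D]\ge\frac1{2Z_1\Gamma}.$$
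So $\mathbb EU_k\ge c_0/(4\Gamma)$ in the first case of Lemma B.1, and $\mathbb EU_k\le-c_0/(4\Gamma)$ in the second.

### (III) Part 3: Aggregation

By Hoeffding's inequality and a union bound, the inequality
$$\Big|\sum_{k\in S}(U_k-\mathbb EU_k)\Big|\le\frac{c_0K}{12\Gamma}$$
holds for all $(x,v)$, except with probability $C\xi^{-d}e^{-c\log^2(1/\xi)}\le\xi$. The outliers contribute at most $2\epsilon K\le2K/(\Gamma\log(1/\xi))$ in absolute value. If all tasks in $S$ fall in the same case of Lemma B.1, their expected sum has magnitude at least $c_0K/(6\Gamma)$. For small $\xi$, the full sum then has the same sign.

Every center has a grid point within $\xi/2$. Since $h\le\xi/2$, that point falls in the first case for all tasks and directions, and it is accepted. If a grid point is farther than $C\xi$ from every center, (3) supplies a direction in which all tasks fall in the second case, and it is rejected. Hence $\widehat\Theta$ is within Hausdorff distance $C\xi$ of the centers, and within $C\xi+h$ of every $\Theta^{(k)}$. ∎

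## C Proofs of the Corollaries

**Proof of Corollary 3.6.** Choose $N$ so that $2^N$ is within a factor of two of $\sqrt{aR/\log R}$. Then $a\zeta\to0$ and $N^22^N/R\to0$ as $R\to\infty$. In Theorem 3.4, take
$$t=R-\Big\lceil\frac{uR}{1-a\zeta}\Big\rceil,$$
so that $m=(1-u-o(1))R$. For large $R$, both
$$\frac{4uR}{4(R-t)+2}\qquad\text{and}\qquad\frac{(2-\gamma)(1-u)^2R^2}{2m^2}$$
are strictly less than $1-a\zeta$. Under the condition of part 1, $\phi/\xi^{1-a\zeta}\to\infty$ as $\xi\to0$. Since (5) gives $\mathcal R^*\gtrsim\phi h^\zeta$, we obtain $\mathcal R^*>\xi$.

For part 2, run FedDet at resolution $\xi/C$, which is at least $2h$ for small $\xi$. Up to logarithmic factors, the right side of (7) is at most $\xi^{-e}$, where
$$e=4\sum_{i=1}^R(i-uR)_+\le2\big((1-u)R+\tfrac12\big)^2. \tag{11}$$
For large $R$, this is less than $(2+\gamma)(1-u)^2R^2$. ∎

**Proof of Corollary 3.7.** Apply Theorem 3.4 with $N=3$, so that $m=t-O(\sqrt t)$. Choose $t=(1+o(1))\sqrt{2\gamma R}$ with $2m^2\ge4\gamma R$. Then $\phi\asymp n^{-1/(4(R-t)+2)}$, and (6) gives $1/\alpha_R\ge4(R-t)$.

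Conversely, choose $t'=(1-o(1))\sqrt{2\gamma R}$ with $2(t'+1/2)^2<4\gamma(R-t')$. By (11), condition (7) holds at $\xi=n^{-1/(4(R-t'))}$ for large $n$. Its right side decreases in $\xi$, so it also holds at $\xi\vee2h$ whenever this is at most $\xi_0$. Theorem 3.5, together with the trivial bound $\mathcal R^*\le1$, gives $\mathcal R^*\lesssim\xi+h$. Hence $1/\alpha_R\le4(R-t')$. ∎

## D Proof of Proposition 3.8

### (I) Part 1: An explicit example

Let $J_0$ be the Jacobi matrix of size $R-1$ whose spectral measure at $e_1$ is $\frac2R\delta_0+\frac1R\sum_{j=1}^{R-2}\delta_j$. It is positive semidefinite and tridiagonal, with positive entries next to the diagonal. Its last diagonal entry $\alpha$ is therefore positive. Its unit null vector has a nonzero last coordinate $v$, which we take positive. With $e=e_{R-1}$, define
$$H(x,y,z)=\begin{pmatrix}J_0+xee^\top&ye\\ye^\top&z\end{pmatrix}.$$

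Fix a small $\kappa>0$, and define $b$ by $\kappa b^3=\alpha\tau^2$. Let $\Pi_0$ be the point mass at the spectral measure of $H(0,b,\kappa b)$. Let $\Pi_1$ be uniform on the spectral measures of $H(\pm\tau,\sqrt{b^2-\tau^2},0)$. By Weyl's inequality, the atoms under $\Pi_1$ lie within $\tau$ of fixed centers.

As $\tau\to0$, we have $\tau=o(b)$. Apply first-order perturbation theory on the two-dimensional kernel of $H(0,0,0)$. Under $\Pi_0$, the two small eigenvalues divided by $b$, and their eigenvectors, converge to those of $\left(\begin{smallmatrix}0&v\\v&\kappa\end{smallmatrix}\right)$. Under $\Pi_1$, the same holds with $\kappa$ replaced by $0$. Hence all weights exceed $c_w/R$ for small $\kappa$ and $\tau$. The top eigenvalues of the two limiting matrices differ by at least $\kappa/2$, so the supports are at distance at least $\kappa b/3\asymp\tau^{2/3}$.

The moment $\mu_j=(H^j)_{11}$ is a sum over closed walks of length $j$ from vertex $1$. Reaching the block $\{R-1,R\}$ and returning uses $2R-4$ steps, and each further visit to the block uses two more. Thus $\mu_j$ does not depend on $(x,y,z)$ for $j\le2R-4$. For $j\le2R-1$, it is affine in the first three moments of that block, namely
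$$\alpha+x,\qquad(\alpha+x)^2+y^2,\qquad(\alpha+x)^3+2(\alpha+x)y^2+y^2z.$$
Under both priors, their means are $\alpha$, $\alpha^2+b^2$ and $\alpha^3+2\alpha b^2+\alpha\tau^2$.

Dividing all atoms by $R$ gives a hard family with $\zeta=2/3$, $e_1=2R$ and $e_q=q(2R-3)$ for $q\ge2$. The stated $\phi$ satisfies $K_\epsilon n\phi^{4R}\le1$ and $n\phi^{4R-6}\le K_\epsilon^{-1/2}$, so Lemma A.1 applies.

### (II) Part 2: Small tasks

In property (c) and in the vector $\Phi$, keep only monomials with at most $n$ factors. This class is preserved in Lemma A.4, because the moments of $T$ are affine in those of $G$.

In Lemma A.3, minimality makes $F_q$ divisible by $w_1\cdots w_q$. Its degree in $w$ is now at most $n$, so $q\le n$. We may therefore restrict the minimum defining $L(m,\ell)$ to $q\le n$. With $m=n+1$ and the largest permitted $\ell$, each application of Lemma A.4 at least doubles the matched degree.

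Apply this step $\lfloor(R-2)/(n+1)\rfloor$ times, placing all remaining atoms in the initial cluster. Dividing by the final radius $\rho$ gives a hard family with $\zeta=1-1/\beta<1$ and $e_q=L\vee q$. Lemma A.1 completes the proof. ∎

## E Proof of the Benchmark (4)

For the lower bound, rescale the two fixed measures of Lemma A.2, with $t=R$, into $[-1,1]$. They involve no heterogeneity, and Lemma A.1 applies with $\zeta=0$ and $e_q=q(2R-1)$.

For the upper bound, let $\bar G=\sum_r\bar w_r\delta_{\bar\theta_r}$, where $\bar w_r$ is the average proportion over tasks. With probability at least $3/4$, the pooled averages of $T_{j,v}$ estimate the projected moments of $\bar G$ within $e=C((nK)^{-1/2}+h)$, for all $j\le2R-1$ and $v\in\mathcal V$. Among $R$-atomic measures in the unit ball with weights at least $c_w/R$, choose one minimizing the largest discrepancy from these averages.

We use the moment comparison theorem of Wu and Yang (2020): if two $R$-atomic probability measures on $[-1,1]$ have their first $2R-1$ moments within $2e$, their Wasserstein-1 distance is $O(Re^{1/(2R-1)})$. The Hausdorff distance between their supports is at most $R/c_w$ times this quantity. Applying the bound in every direction of $\mathcal V$ and using (3) proves (4). ∎
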